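# Power Limits of Monotone Combination Tests under Asymptotic Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Gui, Mao, Wang and Wang showed that, for p-values with a multivariate regularly varying (MRV) copula, asymptotic dependence lets heavy-tailed combination tests outperform Bonferroni's test as the level tends to zero. We determine how large such a gain can be. The number $n$ of p-values is fixed, tests are nonrandomized and monotone, and alternatives change the marginals but not the copula.

Suppose the spectral measure has no mass on the boundary of the simplex, as in Clayton, logistic and two-sided $t$ models. We find the exact asymptotic power envelope against marginals that are regularly varying with index $\beta\in(0,1]$. A suitably weighted Bonferroni test calibrated to the copula attains it, even when every hypothesis is false. Among extreme value copulas, the boundary condition is necessary. Under the same condition, for concave marginal distribution functions with vanishing power, monotone tests can beat the best calibrated Bonferroni test by at most a factor of 2, and this constant is sharp.

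For every MRV copula, with equal signals and weights, matching the sizes reverses the known ordering of power in the tail index. Finally, for equal signals and $\beta<1$, we find the best worst-case efficiency, relative to calibrated Bonferroni, of tests valid under all MRV copulas. It has order $n^{-\beta(1-\beta)}$, and the harmonic mean p-value attains it.

## 1 Introduction

### 1.1 Background

The Cauchy combination test (Liu and Xie, 2020) and the harmonic mean p-value (Wilson, 2019) test a global null hypothesis without estimating the dependence among its p-values. When the p-values are asymptotically independent, these methods agree with Bonferroni's test to first order as the level $\alpha$ tends to zero (Gui et al., 2025a).

Gui et al. (2025b) extended the theory to MRV copulas. They proved that a transformation with tail index $\gamma\le1$ gives an asymptotically valid test, and that power is non-decreasing in $\gamma$. They also proved that the gain over Bonferroni is strict exactly when at least two dominating signals are asymptotically dependent. Chakraborty et al. (2025) characterized the weighted harmonic mean as the only homogeneous test that is calibrated throughout the MRV class. Later work refines the null calibration at second order (Liu, 2026), at fixed levels (Ota, 2026), and for approximate p-values (Yang and Xue, 2026).

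These results do not say how much power is attainable. Moreover, the comparison of Gui et al. (2025b) is made at a common *nominal* level, of which Bonferroni's test uses only a fraction under asymptotic dependence. That loss can be removed by calibrating the minimum p-value to the null copula (Westfall and Young, 1993). For comparisons with the minimum p-value in particular models, see Chen (2022) and the size-corrected simulations of Fang et al. (2023).

Classical theory suggests that aggregation should still win against dense signals. For independent p-values, no monotone combination is uniformly best (Birnbaum, 1954), and Fisher's method is most powerful against equal Beta$(\beta,1)$ signals (Heard and Rubin-Delanchy, 2018). Maximin results for the minimum p-value concern alternatives in which a single hypothesis may be false (Lehmann et al., 2005). This leaves three questions. What is the greatest power available under asymptotic dependence? Does aggregation help once sizes are equal? How much is lost by not knowing the copula?

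### 1.2 Our contributions

We study these questions for nonrandomized monotone tests, fixed $n$ and $\alpha\to0$. Alternatives preserve the copula, as both alternative types of Gui et al. (2025b) do. An MRV copula is called *interior* if its spectral measure gives no mass to the boundary of the simplex.

Our main result is a power envelope (Theorem 4.1). For an interior copula and regularly varying marginal alternatives, no monotone test is asymptotically more powerful than a suitably weighted and calibrated Bonferroni test. The competitor may know both the copula and the alternative. For equally strong signals in all coordinates, the optimal test uses only the smallest p-value. The envelope fails for every extreme value copula that is not interior (Theorem 4.2). To our knowledge, no power envelope was previously available in the MRV framework.

For interior copulas, the optimality of Bonferroni tests is uniform over all Beta and all Gaussian-shift marginals, including those with non-vanishing power. For arbitrary concave marginals with vanishing power, the largest possible gain over Bonferroni tests is exactly a factor of 2 (Theorem 4.3).

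We then treat all MRV copulas, with regularly varying marginal alternatives. With equal weights, equal signals and equal sizes, power is non-*increasing* in $\gamma$ (Theorem 4.4). One calibrated Bonferroni test dominates the $\gamma=1$ test against all these alternatives at once (Theorem 4.5). We also compute the exact price of validity over the whole MRV class against equal signals (Theorem 4.6). In that maximin sense, the choice $\gamma=1$ cannot be improved.

### 1.3 Notations

We fix $n\ge2$. Products, ratios, powers and inequalities of vectors are coordinatewise. The vector of ones is $\mathbf 1$, the unit vectors are $e_i$, and $\Delta=\{\theta\ge0:\sum_i\theta_i=1\}$. We write $\|x\|_{1/\gamma}=(\sum_i x_i^{1/\gamma})^\gamma$, read as $\max_i x_i$ when $\gamma=0$.

A function $N$ is *homogeneous* if $N(cx)=cN(x)$ for $c>0$. A *gauge* is a nonnegative homogeneous function that is non-decreasing in each coordinate. Limits are taken as $\alpha\downarrow0$, and all results also hold along sequences of levels.

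## 2 Monotone combination tests

We identify a test based on $P=(P_1,\dots,P_n)$ with its rejection region.

**Definition 2.1 (Monotone test).** A Borel set $R\subset(0,\infty)^n$ is a *lower set* if $p\in R$ and $0<p'\le p$ imply $p'\in R$. A *monotone test* rejects when $P$ falls in a lower set.

**Example 2.1 (Bonferroni tests).** For a vector of thresholds $t\ge0$, let
$$B(t)=\{p:\ p_i\le t_i\text{ for some }i\}.$$
The *classical* weighted Bonferroni test has $\sum_i t_i=\alpha$. A *calibrated* Bonferroni test chooses $t$ using the null copula. Equal thresholds give the minimum p-value test.

**Example 2.2 (Heavy-tailed combination tests).** Let $F$ be a continuous distribution function, strictly increasing on its support $[c,\infty)$, whose upper tail is regularly varying with index $-\gamma<0$. Let $Q_F$ be its quantile function, with $Q_F(0)=c$. For positive weights with $\sum_i\omega_i=n$, the test of Gui et al. (2025b) rejects at nominal level $\alpha$ when
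$$\frac1n\sum_i Q_F\big((1-P_i/\omega_i)^+\big)>Q_F(1-\alpha n^{\gamma-1}).$$
The harmonic mean and truncated Cauchy tests have $\gamma=1$.

**Definition 2.2 (Regular family).** A family $(R_\alpha)$ of monotone tests is *regular* if there is a continuous gauge $N$ on $[0,\infty)^n$ with the following property. For each $\varepsilon\in(0,1)$ and all small $\alpha$, within $(0,1]^n$,
$$\{p:N(\alpha/p)\ge1+\varepsilon\}\subset R_\alpha\subset\{p:N(\alpha/p)\ge1-\varepsilon\}.$$

The tests $B(\alpha v)$ are regular with $N(x)=\max_i v_ix_i$. Heavy-tailed combination tests are regular with $N(x)=\|\omega x\|_{1/\gamma}/n$ (Lemma S2).

## 3 Multivariate regularly varying copula

### 3.1 Interior MRV copulas

Let $U$ have standard uniform marginals. We say that $U$ has an *MRV copula* if
$$\ell(v)=\lim_{s\downarrow0}s^{-1}\,\mathbb P(U_i\le sv_i\text{ for some }i)$$
exists for every $v\ge0$. In the convention of Gui et al. (2025b), this is a property of the copula of $\mathbf 1-U$.

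We use the following standard facts (Beirlant et al., 2004, Chapter 8). There is a unique *spectral measure* $H$ on $\Delta$ with
$$\ell(v)=\int\max_i v_i\theta_i\,dH,\qquad \int\theta_i\,dH=1\quad(1\le i\le n).\tag{1}$$
Every measure with these moments arises from an *extreme value copula*, given by
$$\mathbb P(U>u)=\exp\{-\ell(-\log(\mathbf 1-u))\}.$$
The limit defining $\ell$ is locally uniform, so
$$\mathbb P(U_i\le u_i\text{ for some }i)\sim\ell(u)\quad\text{as }u\to0,\ u\ne0.\tag{2}$$
Asymptotic independence means that $H$ is carried by $e_1,\dots,e_n$. We write $L=\ell(\mathbf 1)\in[1,n]$.

**Definition 3.1 (Interior copula).** An MRV copula is *interior* if $H\{\theta:\min_i\theta_i=0\}=0$.

The name follows Liu (2026). The condition says that when one null p-value is very small, the others are of comparable order.

**Example 3.1.** If $\ell(v)=\mathbb E\max_i v_iZ_i$ for a nonnegative vector $Z$ with unit means, then $\int N\,dH=\mathbb EN(Z)$ for homogeneous $N\ge0$. The copula is therefore interior exactly when $Z>0$ almost surely. Up to scaling, the familiar representations are:

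- independent Weibull variables for the Clayton model;
- independent Fréchet variables for the dependent logistic model;
- $Z_i=|W_i|^\nu$, with $W$ Gaussian, for two-sided p-values from a centered multivariate $t_\nu$ law.

All three are interior. With a nonsingular correlation matrix, the Gaussian copula and the one-sided $t$ copula are not.

### 3.2 Probabilities of lower sets

For a lower set $A$ and $x>0$, define
$$N_A(x)=\sup\{r>0:r/x\in A\},\qquad \tau(A)=N_A(\mathbf 1),$$
with $\sup\emptyset=0$. If $A$ is not the whole orthant, then $N_A$ is a gauge, and
$$\tau(A)\min_i x_i\le N_A(x)\le\tau(A)\max_i x_i,\tag{3}$$
$$\{u:N_A(1/u)>1\}\subset A\subset\{u:N_A(1/u)\ge1\}.\tag{4}$$
For an interior copula, put $\Lambda(A)=\int N_A\,dH$. This quantity approximates the probabilities of all small lower sets at once.

**Proposition 3.1.** *Let the copula be interior. For every $\varepsilon>0$ there is $\delta>0$ such that*
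$$|\mathbb P(U\in A)-\Lambda(A)|\le\varepsilon\Lambda(A)$$
*for every lower set $A$ with $\tau(A)\le\delta$ or $\mathbb P(U\in A)\le\delta$.*

## 4 Combination tests at equal size

Under the null hypothesis, $P=U$. Under an alternative, $P_i=\psi_i^{-1}(U_i)$, where $\psi_i$ is a continuous distribution function on $[0,1]$ with $\psi_i(0)=0$, and $\psi_i^{-1}$ is its left quantile function. We set $\psi_i=1$ beyond 1. The size and power of $R$ are denoted by $\mathbb P_0(R)$ and $\mathbb P_\psi(R)$.

### 4.1 Asymptotic power envelope

**Assumption 1.** The marginals $\psi_i$ may depend on $\alpha$. There are positive numbers $s_\alpha\to0$, an index $\beta\in(0,1]$ and a nonzero vector $b\ge0$ such that
$$\psi_i(\alpha x)/s_\alpha\to b_ix^\beta\qquad\text{for all }x>0\text{ and all }i.$$

This covers all marginals allowed by Assumption 1 of Gui et al. (2025b): take $s_\alpha=\psi_j(\alpha)$ for a dominating signal $j$. In particular, it covers their Type-A and Type-B alternatives. We say that the signals are *equal* when $b=\mathbf 1$, and we call $\lim\mathbb P_\psi(R_\alpha)/s_\alpha$ the *limiting power*.

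For $\beta<1$, define
$$\pi^*=\ell\big(b^{1/(1-\beta)}\big)^{1-\beta},\qquad v^*=\frac{b^{1/(1-\beta)}}{\ell(b^{1/(1-\beta)})}.$$
For $\beta=1$, let $\pi^*=b_j$ and $v^*=e_j$, where $b_j=\max_i b_i$.

**Theorem 4.1.** *Let $U$ have an MRV copula and let Assumption 1 hold. Let $(R_\alpha)$ be monotone tests with $\limsup\mathbb P_0(R_\alpha)/\alpha\le1$. If the copula is interior, or if the family is regular, then*
$$\limsup\ \mathbb P_\psi(R_\alpha)/s_\alpha\le\pi^*.\tag{5}$$
*The test $B(\alpha v^*)$ has size asymptotic to $\alpha$ and limiting power $\pi^*$. If the copula is interior, $\beta<1$, and $(R_\alpha)$ has limiting power $\pi^*$, then*
$$\mathbb P_0\big(R_\alpha\,\triangle\,B(\alpha v^*)\big)=o(\alpha).$$

For equal signals, $\pi^*=L^{1-\beta}$, and the test that rejects when $\min_iP_i\le\alpha/L$ attains this value for every $\beta$. In general, $v^*$ equalizes the slopes of the limiting marginal power curves, as in the weighting rule of Spjøtvoll (1972). The new point is that no other shape of monotone region does better.

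The reason is a bound on each ray. A monotone test has one cutoff along the ray $\{r/\theta:r>0\}$, and it cannot reject a vector whose coordinates all exceed that cutoff point. The cutoff thus determines the size spent on the ray and also bounds the power gained from it. The test $B(\alpha v^*)$ attains this bound with the best allocation of size among the rays.

**Theorem 4.2.** *Let $U$ have an extreme value copula that is not interior. Let $\psi_i(t)=t^\beta$ for all $i$, with $0<\beta<1$ and $s_\alpha=\alpha^\beta$. Then some monotone family has size asymptotic to $\alpha$ and limiting power strictly above $\pi^*$. Under independence, Fisher's test has infinite limiting power.*

Among extreme value copulas, combining these dense signals therefore improves on the calibrated minimum p-value exactly when some null p-values can be extreme without the others.

### 4.2 Uniform results and the factor two

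Let $\mathrm{Opt}_\alpha(\psi)$ be the supremum of the power over monotone tests with $\mathbb P_0(R)\le\alpha$. Let $\mathrm{Bon}_\alpha(\psi)$ be the same supremum over the tests $B(t)$. A concave $\psi_i$ corresponds to a non-increasing p-value density, which is the case for likelihood ratio tests.

**Theorem 4.3.** *Parts (i)–(iii) hold for every interior MRV copula. The marginals may depend on $\alpha$.*

*(i) $\mathrm{Opt}_\alpha/\mathrm{Bon}_\alpha\to1$ uniformly over the Beta family $\psi_i(t)=t^{\beta_i}$, $\beta_i\in(0,1]$. The same holds over the Gaussian-shift family $\psi_i(t)=\overline\Phi(\overline\Phi^{-1}(t)-\mu_i)$, $\mu_i\ge0$.*

*(ii) If $\psi_1=\dots=\psi_n$ is concave and $\psi_1(\alpha)\to0$, the minimum p-value test of exact size $\alpha$ has power asymptotic to $\mathrm{Opt}_\alpha$.*

*(iii) If every $\psi_i$ is concave and $\max_i\psi_i(\alpha)\to0$, then $\limsup\mathrm{Opt}_\alpha/\mathrm{Bon}_\alpha\le2$.*

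*(iv) For $n=3$ and each $c<2$, some interior copula and some marginals as in (iii) satisfy $\liminf\mathrm{Opt}_\alpha/\mathrm{Bon}_\alpha>c$.*

Part (i) includes signals strong enough to keep the power away from zero. Part (ii) gives a single test that is asymptotically most powerful over a nonparametric class of dense alternatives. In the example for part (iv), a null p-value serves as a covariate. It identifies the cases in which one signal can succeed while another fails.

### 4.3 Comparison with heavy-tailed combination tests

The remaining results do not need an interior copula. With equal weights, a heavy-tailed test has size asymptotic to $q(\gamma)\alpha$, where
$$q(\gamma)=\frac1n\int\|\theta\|_{1/\gamma}\,dH.$$
The value $\gamma=0$ stands for the classical Bonferroni test. Against equal signals, the limiting power is $n^{1-\beta}q(\beta\gamma)$. Both quantities are non-decreasing in $\gamma$ (Gui et al., 2025b). We now remove the difference in size.

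**Theorem 4.4.** *Let $U$ have an MRV copula and let Assumption 1 hold with $b=\mathbf 1$. The equally weighted test with index $\gamma\ge0$, run at nominal level $\alpha/q(\gamma)$, has size asymptotic to $\alpha$ and limiting power*
$$\pi(\gamma)=n^{1-\beta}\,q(\beta\gamma)/q(\gamma)^\beta.$$
*This function is non-increasing in $\gamma$. It is strictly decreasing if $\beta<1$ and $H$ gives positive mass to vectors with two different nonzero coordinates.*

In this setting, the larger size accounts for the whole advantage of a larger $\gamma$.

The weights $v^*$ in Theorem 4.1 depend on the alternative. No such knowledge is needed to dominate the $\gamma=1$ test. Call a monotone family *universally valid* if $\limsup\mathbb P_0(R_\alpha)/\alpha\le1$ under every MRV copula.

**Theorem 4.5.** *(i) Fix an MRV copula and weights $\omega$. Let $v$ maximize $\sum_i\omega_i\log v_i$ subject to $\ell(v)\le1$. Then $B(\alpha v)$ has size asymptotic to $\alpha$. Against every alternative satisfying Assumption 1, its limiting power is at least that of every heavy-tailed test with weights $\omega$, index $\gamma\le1$ and nominal level $\alpha$. Unless $U$ is asymptotically independent, the inequality is strict for some alternative.*

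*(ii) Let $(R_\alpha)$ be universally valid. Every sequence of levels tending to zero has a subsequence along which the following holds. For each MRV copula there is $v$ with $\ell(v)=1$ such that*
$$\limsup\ \mathbb P_\psi(R_\alpha)/\mathbb P_\psi(B(\alpha v))\le1$$
*for every alternative satisfying Assumption 1.*

To quantify the cost of universal validity, define
$$\rho_n(\beta)=\min_{0\le\varepsilon\le1}\left\{\frac{1+(n-1)\varepsilon^{1/\beta}}{1+(n-1)\varepsilon}\right\}^{\beta}.$$

**Theorem 4.6.** *Let Assumption 1 hold with $b=\mathbf 1$ and $\beta<1$, so that $\pi^*=L^{1-\beta}$.*

*(i) Under every MRV copula, the equally weighted $\gamma=1$ test has limiting power at least $\rho_n(\beta)\pi^*$.*

*(ii) There is an interior copula, depending only on $n$ and $\beta$, under which every universally valid family satisfies $\limsup\mathbb P_\psi(R_\alpha)/s_\alpha\le\rho_n(\beta)\pi^*$.*

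*(iii) As $n\to\infty$, $\rho_n(\beta)\sim\{\beta^\beta(1-\beta)^{1-\beta}\}^{-\beta}\,n^{-\beta(1-\beta)}$.*

For example, $\rho_n(1/2)=\{2/(1+\sqrt n)\}^{1/2}$, which is about $0.43$ when $n=100$.

## 5 Numerical illustration

Consider the Clayton model with parameter 1, whose Kendall's tau is $1/3$. Here the $Z_i$ of Example 3.1 are independent standard exponential variables, so $L=\sum_{k\le n}1/k$.

Take $\psi_i(t)=\sqrt t$ for all $i$ and $s_\alpha=\sqrt\alpha$. By formula (S1) below, the classical Bonferroni test has limiting power $L/\sqrt n$. The $\gamma=1$ test has limiting power $\mathbb E(n^{-1}\sum_iZ_i^2)^{1/2}$, which lies in $[1,\sqrt2]$. The envelope is $\sqrt L$.

| $n$ | Classical Bonferroni | $\gamma=1$ test | Calibrated minimum p-value (envelope) |
|---|---|---|---|
| 10 | 0.93 | between 1 and 1.42 | 1.71 |
| 100 | 0.52 | between 1 and 1.42 | 2.28 |
| 1000 | 0.24 | between 1 and 1.42 | 2.74 |

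The heavy-tailed test improves greatly on the classical correction for large $n$. Its share of the envelope nevertheless tends to zero, although all $n$ hypotheses are false.

## 6 Discussion

Our results are consistent with the theorems of Gui et al. (2025b) and identify the source of the gain they found. Under Assumption 1, the merit of $\gamma=1$ is that it uses the full level without knowledge of the copula. For equal signals, calibrating the minimum p-value requires only the number $L$. A consistent estimate in $[1,n]$ from independent data gives the same limits, by dominated convergence.

The conclusions have several limits. They are first-order statements for fixed $n$. They do not cover non-monotone tests or alternatives that change the copula. For the one-sided $t$ copula, we prove the envelope only for regular families. Finally, Student-$t$ location shifts give non-concave marginals. Fixed shifts satisfy Assumption 1, but we make no claim for shifts that grow fast enough to keep the power away from zero. Large shifts of this kind appear in the simulations of Gui et al. (2025b).

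# Supplementary Information

## S1 Common lemmas

The first lemma is a standard tail formula (see Resnick, 2007, Chapter 6, and Lemma 1 of Chakraborty et al., 2025). We include a proof because our marginals may depend on $\alpha$.

**Lemma S1.** *Let $U$ have an MRV copula and let Assumption 1 hold. For every continuous homogeneous $N:[0,\infty)^n\to[0,\infty)$,*
$$\frac{\mathbb P_\psi(N(\alpha/P)\ge1)}{s_\alpha}\to\int N\big((b\theta)^{1/\beta}\big)^\beta\,dH.\tag{S1}$$
*In particular, $\mathbb P(N(\alpha/U)\ge1)/\alpha\to\int N\,dH$.*

*Proof.* Let $\nu_\alpha$ be the law of $\alpha/P$ divided by $s_\alpha$. Let $\nu$ be the image of $dr\,dH$, $r>0$, under $(r,\theta)\mapsto(b\theta/r)^{1/\beta}$. By (2), for $x>0$,
$$\nu_\alpha([0,x]^c)\to\ell(bx^{-\beta})=\nu([0,x]^c).$$

Fix $\eta>0$. The mass of $[0,x]\setminus[0,\eta\mathbf 1]$ is the mass of $[0,\min(x,\eta\mathbf 1)]^c$ minus that of $[0,x]^c$. Hence the restrictions of $\nu_\alpha$ to $[0,\eta\mathbf 1]^c$ have convergent distribution functions and total masses, so they converge weakly to the restriction of $\nu$.

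The set $\{N\ge1\}$ avoids $[0,\eta\mathbf 1]$ for small $\eta$. Also, $\nu(N\ge c)$ equals $c^{-\beta}$ times the integral in (S1). Thus $\nu(N=1)=0$, and (S1) follows. The last claim is the case $\psi_i(t)=t$, $s_\alpha=\alpha$. ∎

Applying the lemma to $N/(1\pm\varepsilon)$ shows that a regular family with gauge $N$ has $\mathbb P_0(R_\alpha)/\alpha\to\int N\,dH$ and limiting power (S1). For $B(\alpha v)$, these limits are $\ell(v)$ and $\ell(bv^\beta)$.

**Lemma S2.** *The test of Example 2.2 is regular with $N(x)=\|\omega x\|_{1/\gamma}/n$.*

*Proof.* The function $V(y)=Q_F((1-1/y)^+)$ is non-decreasing, bounded below, and regularly varying with index $1/\gamma$. With $x=\alpha/p$, the test rejects when
$$G_\alpha(x):=\frac{\sum_iV(\omega_ix_i/\alpha)}{nV(n^{1-\gamma}/\alpha)}>1.$$
The denominator is asymptotic to $n^{1/\gamma}V(1/\alpha)$. By monotonicity and the lower bound on $V$, we have $G_\alpha\to N^{1/\gamma}$ uniformly on $(0,K]^n$ for each $K$. This gives the required inclusions there.

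Choose $K$ with $\omega_iK\ge2n$ for all $i$. If some $x_i>K$, then $N(x)\ge2$, and $G_\alpha(x)\ge G_\alpha(\min(x,K\mathbf 1))>1$ for small $\alpha$, uniformly in $x$. So the inclusions also hold outside $(0,K]^n$. ∎

For a monotone test $R$, let $R^\psi=\{u\in(0,1]^n:\psi^{-1}(u)\in R\}$. This is a lower set, and $\mathbb P_\psi(R)=\mathbb P(U\in R^\psi)$. The next lemma is the bound on rays described after Theorem 4.1.

**Lemma S3.** *For every $x>0$,*
$$N_{R^\psi}(x)\le\max_i\,x_i\,\psi_i\big(N_R(x)/x_i\big).$$
*In particular, $\tau(R^\psi)\le\max_i\psi_i(\tau(R))$.*

*Proof.* Suppose $s/x\in R^\psi$, and put $p=\psi^{-1}(s/x)\in R$. Let $r=\min_i x_ip_i$, attained at $j$. Then $r/x\le p$, so $r/x\in R$ and $r\le N_R(x)$. Therefore
$$s=x_j\psi_j(p_j)=x_j\psi_j(r/x_j)\le x_j\psi_j(N_R(x)/x_j).$$
Take the supremum over $s$. ∎

## S2 Proofs of theoretical results

### S2.1 Proof of Proposition 3.1

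Put $\chi=\int\min_i\theta_i\,dH>0$. Lemma S1 gives $\mathbb P(\max_iU_i\le s)\sim\chi s$. Every lower set $A$ contains $(0,\tau(A))^n$, so $\mathbb P(U\in A)\to0$ forces $\tau(A)\to0$. It therefore suffices to show that any sequence of nonempty lower sets with $\tau_k=\tau(A_k)\to0$ has a subsequence along which $\mathbb P(U\in A_k)/\Lambda(A_k)\to1$.

The gauges $N_k=N_{A_k}/\tau_k$ satisfy $N_k(\mathbf 1)=1$ and
$$N_k(x)\le N_k(y)\max_i(x_i/y_i).$$
They are thus bounded and equicontinuous on compact subsets of $(0,\infty)^n$. Pass to a subsequence converging locally uniformly to a gauge $N$. By (3) and dominated convergence,
$$\Lambda(A_k)/\tau_k\to\int N\,dH\ge\chi.$$

Fix $\varepsilon\in(0,1)$. Since $H$ is interior, there is a continuous $\kappa:\Delta\to[0,1]$, vanishing near the boundary, with $\int(1-\kappa)\,dH<\varepsilon$. Extend $\kappa$ to be constant on rays, and set
$$N^-=(1-\varepsilon)\kappa N,\qquad N^+=(1+\varepsilon)\kappa N+(1-\kappa)\|\cdot\|_1.$$
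Both extend to continuous homogeneous functions on $[0,\infty)^n$. For large $k$, we have $N^-<N_k\le N^+$ on $(0,\infty)^n$. By (4),
$$\{N^-(\tau_k/U)\ge1\}\subset\{U\in A_k\}\subset\{N^+(\tau_k/U)\ge1\}.$$

Since $N\le1$ on $\Delta$ and $H(\Delta)=n$, the integrals of $N^\pm$ are within $(n+1)\varepsilon$ of $\int N\,dH$. Apply Lemma S1 and let $\varepsilon\to0$. This gives $\mathbb P(U\in A_k)/\tau_k\to\int N\,dH$, as required. ∎

We record a consequence. By (3), $\chi\tau(A)\le\Lambda(A)$. Hence, for an interior copula and $K=2/\chi\ge2$, the condition $\limsup\mathbb P_0(R_\alpha)/\alpha\le1$ implies
$$\limsup\Lambda(R_\alpha)/\alpha\le1,\qquad\tau(R_\alpha)\le K\alpha\ \text{ for small }\alpha.\tag{S2}$$

### S2.2 Proof of Theorem 4.1

Let $m(\theta)=\max_i b_i\theta_i^{1-\beta}$, read as $\max_i b_i$ when $\beta=1$. For every measurable $f\ge0$, Hölder's inequality and (1) give
$$\int f^\beta m\,dH\le\pi^*\Big(\int f\,dH\Big)^\beta.\tag{S3}$$

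**Regular families.** The gauge satisfies $\int N\,dH\le1$. Since $(b\theta)^{1/\beta}\le m(\theta)^{1/\beta}\theta$, monotonicity and homogeneity give
$$N\big((b\theta)^{1/\beta}\big)^\beta\le N(\theta)^\beta m(\theta).$$
Now (S1) and (S3) prove (5).

**Interior copulas.** Put $f_\alpha=N_{R_\alpha}/\alpha$ and $h_\alpha=N_{R_\alpha^\psi}/s_\alpha$. By (S2) and (3), $f_\alpha\le K$ on the interior of $\Delta$ and $\limsup\int f_\alpha\,dH\le1$. Lemma S3 gives
$$\tau(R_\alpha^\psi)\le\max_i\psi_i(K\alpha)=O(s_\alpha).$$
Thus $h_\alpha$ is uniformly bounded there, and Proposition 3.1 applies to $R_\alpha^\psi$.

The convergence in Assumption 1 is uniform on compact intervals of $[0,\infty)$, because the functions are monotone and the limit is continuous. For each fixed $\theta>0$ in $\Delta$, Lemma S3 therefore gives
$$h_\alpha(\theta)\le\max_i\frac{\theta_i\,\psi_i(\alpha f_\alpha(\theta)/\theta_i)}{s_\alpha}=f_\alpha(\theta)^\beta m(\theta)+o(1).$$
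Dominated convergence, applied to $(h_\alpha-f_\alpha^\beta m)^+$, yields
$$\frac{\mathbb P_\psi(R_\alpha)}{s_\alpha}=\int h_\alpha\,dH+o(1)\le\int f_\alpha^\beta m\,dH+o(1).\tag{S4}$$
Together with (S3), this proves (5).

**Attainment.** We have $\ell(v^*)=1$. For $\beta<1$, put $c=b^{1/(1-\beta)}$. Then $b(v^*)^\beta=c/\ell(c)^\beta$, so the limiting power is $\ell(c)^{1-\beta}=\pi^*$. For $\beta=1$, it is $b_j=\pi^*$.

**Uniqueness.** Let $g(\theta)=\max_i v_i^*\theta_i$. Then $\int g\,dH=1$ and $m=\pi^*g^{1-\beta}$. If the limiting power is $\pi^*$, then (S4) implies
$$\limsup\int\big\{\beta f_\alpha+(1-\beta)g-f_\alpha^\beta g^{1-\beta}\big\}\,dH\le0.$$
As a function of $(f_\alpha,g)\in[0,K]^2$, the integrand is continuous, nonnegative, and zero only on the diagonal. Hence $f_\alpha\to g$ in $H$-measure, and by boundedness in $L^1(H)$.

The union and intersection of two lower sets are lower sets, whose gauges are the maximum and minimum of the two gauges. Applying Proposition 3.1 to both gives
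$$\mathbb P_0\big(R_\alpha\triangle B(\alpha v^*)\big)=\alpha\int|f_\alpha-g|\,dH+o(\alpha)=o(\alpha).\qquad∎$$

### S2.3 Proof of Theorem 4.2

Choose $j$ with
$$m_0:=\int_{\{\theta_j=0\}}\max_i\theta_i\,dH\in(0,L].$$
For $0<s<\delta<1$, put $d=-\log(1-\delta)$ and $s'=-\log(1-s)$. The formula for the extreme value copula gives
$$\mathbb P(\min_iU_i\le s,\ U_j>\delta)=(1-\delta)\Big[1-\exp\Big\{-\int\big(s'\max_{i\ne j}\theta_i-d\theta_j\big)^+dH\Big\}\Big].$$
By dominated convergence, this is asymptotic to $(1-\delta)m_0s$ as $s\to0$.

Let $a=m_0/2$ and $a'=(1-2^{-\beta})m_0<a$. For small $\varepsilon>0$, put
$$x_1=\frac{1-\varepsilon(L-a)}L,\qquad x_2=\frac{1+\varepsilon a}L.$$
Consider the monotone test
$$R_\alpha=\{\min_ip_i\le x_1\alpha\}\cup\{\min_ip_i\le x_2\alpha,\ p_j\le1/2\}.$$
Splitting according to whether $P_j>1/2$, we obtain
$$\mathbb P_0(R_\alpha)/\alpha\to ax_1+(L-a)x_2=1,$$
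$$\mathbb P_\psi(R_\alpha)/\alpha^\beta\to a'x_1^\beta+(L-a')x_2^\beta.$$
At $\varepsilon=0$, the last expression equals $L^{1-\beta}=\pi^*$. Its derivative there is $\beta L^{1-\beta}(a-a')>0$. This proves the first claim.

Under independence, $\mathbb P(\prod_iU_i\le c)\sim c\log^{n-1}(1/c)/(n-1)!$ as $c\to0$. Fisher's test chooses $c$ to make this probability $\alpha$, and its power is the same probability evaluated at $c^\beta$. The power divided by $\alpha^\beta$ thus has order $\{\log(1/c)\}^{(n-1)(1-\beta)}$, which diverges. ∎

### S2.4 Proof of Theorem 4.3

**Part (i).** Take any sequence of levels tending to zero and any corresponding parameters. It suffices to find a subsequence along which the ratio tends to 1. In both families, there are numbers $\beta_i(\alpha)\in[0,1]$ such that, for each $x>0$,
$$\frac{\psi_i(\alpha x)}{\psi_i(\alpha)}=x^{\beta_i(\alpha)}+o(1),\qquad\frac{\log\psi_i(\alpha)}{\log\alpha}=\beta_i(\alpha)^k+o(1).\tag{S5}$$
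For the Beta family this is immediate, with $k=1$.

For Gaussian shifts, put $z_t=\overline\Phi^{-1}(t)$, $\beta_i(\alpha)=(1-\mu_i/z_\alpha)^+$ and $k=2$. The normal hazard rate $h$ satisfies $|h(u)-u^+|\le1$, and
$$\frac{d\log\psi_i(t)}{d\log t}=\frac{h(z_t-\mu_i)}{h(z_t)}.$$
Since $z_t/z_\alpha\to1$ uniformly for $t$ between $\alpha$ and $\alpha x$, the first relation in (S5) holds uniformly in $\mu_i$. The second follows from $-\log\overline\Phi(u)=(u^+)^2/2+O(1+u^+)$.

Pass to a subsequence on which one index $j$ attains $s_\alpha:=\max_i\psi_i(\alpha)$, every $\beta_i(\alpha)$ converges, and $\psi_i(\alpha)/s_\alpha\to b_i$. Let $\beta=\lim\beta_j(\alpha)$. If $b_i>0$, the second relation in (S5) forces $\beta_i(\alpha)\to\beta$. Hence $\psi_i(\alpha x)/s_\alpha\to b_ix^\beta$ for all $i$.

If $\beta>0$, then $s_\alpha\to0$ by (S5), so Assumption 1 holds. Theorem 4.1, applied to nearly optimal tests, gives $\limsup\mathrm{Opt}_\alpha/s_\alpha\le\pi^*$. The test $B((1-\varepsilon)\alpha v^*)$ eventually has size at most $\alpha$ and has limiting power $(1-\varepsilon)^\beta\pi^*$. Let $\varepsilon\to0$.

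If $\beta=0$, then (S2) shows that every monotone test of size at most $\alpha$ lies in $B(K\alpha\mathbf 1)$ for small $\alpha$. Its power exceeds that of the valid test $B(\alpha\mathbf 1/n)$ by at most
$$\sum_i\{\psi_i(K\alpha)-\psi_i(\alpha/n)\}=o(s_\alpha).$$
The latter test has power at least $\psi_j(\alpha/n)\sim s_\alpha$. This proves (i).

**A bound for concave marginals.** Under the assumptions of (iii), concavity gives $\psi_i(K\alpha)\le K\psi_i(\alpha)\to0$. By (S2) and Lemma S3, Proposition 3.1 then applies to both $R$ and $R^\psi$, uniformly over monotone tests of size at most $\alpha$.

Suppose that $a\ge0$ and $\lambda\ge0$ satisfy $\psi_i(t)\le a_i+\lambda t$ for all $t\ge0$ and all $i$. Lemma S3 gives $N_{R^\psi}(\theta)\le\max_i a_i\theta_i+\lambda N_R(\theta)$. Integrating,
$$\mathrm{Opt}_\alpha\le(1+o(1))\{\ell(a)+\lambda\alpha\},\tag{S6}$$
where the $o(1)$ does not depend on $(a,\lambda)$.

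**Part (ii).** The exact threshold $t_\alpha\le\alpha$ satisfies $Lt_\alpha\sim\alpha$. Use a supporting line of $\psi_1$ at $t_\alpha$ in (S6). The bound is then asymptotic to $L\psi_1(t_\alpha)$. By (2), so is the power of the minimum p-value test.

**Part (iii).** Fix $\varepsilon\in(0,1)$ and let $\alpha'=(1-\varepsilon)\alpha$. For $\lambda>0$, the maximizers of $\psi_i(t)-\lambda t$ over $t\ge0$ form a compact interval $T_i(\lambda)\subset[0,\min(1,1/\lambda)]$. The sets
$$J(\lambda)=\{\ell(t):t_i\in T_i(\lambda)\text{ for all }i\}$$
are compact intervals, and $J$ has a closed graph.

At $\lambda=1/2$, every maximizer has $\psi_i(t_i)\ge1/2$. So $t_i>\alpha$ for small $\alpha$, and $J(1/2)$ lies above $\alpha'$. For $\lambda>n/\alpha'$, the interval $J(\lambda)$ lies below $\alpha'$. The sets $\{\lambda:\min J(\lambda)\le\alpha'\}$ and $\{\lambda:\max J(\lambda)\ge\alpha'\}$ are thus nonempty and closed, and they cover $(0,\infty)$. By connectedness they intersect.

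We obtain $\lambda$ and $t_i\in T_i(\lambda)$ with $\ell(t)=\alpha'$. Put $y_i=\psi_i(t_i)$ and $a=y-\lambda t\ge0$. The pair $(a,\lambda)$ is admissible in (S6), and
$$\ell(a)\le\ell(y),\qquad\lambda\alpha'=\ell(\lambda t)\le\ell(y).$$
Since $t_i\le\alpha$, we have $y\to0$. By (2), $B(t)$ eventually has size at most $\alpha$, and its power is asymptotic to $\ell(y)$. Hence $\limsup\mathrm{Opt}_\alpha/\mathrm{Bon}_\alpha\le1+1/(1-\varepsilon)$. Let $\varepsilon\to0$.

**Part (iv).** Fix $\delta\in(0,1/2)$ and set
$$z=(1-\delta^2,\ 1-\delta,\ \delta^2),\qquad z'=(\delta^2,\ \delta,\ 1-\delta^2).$$
Since $z+z'=\mathbf 1$, there is an interior extreme value copula with $\int N\,dH=N(z)+N(z')$ for homogeneous $N$. Take the concave marginals
$$\psi_1(t)=\min\Big\{1,\ t+\frac\alpha\delta\min\Big(1,\frac t{\alpha^2}\Big)\Big\},\quad\psi_2(t)=\min\Big(1,\frac t\delta\Big),\quad\psi_3(t)=\min(1,t).$$

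A Bonferroni test of size at most $\alpha$ has all thresholds at most $\alpha$. By (2),
$$\mathrm{Bon}_\alpha\le(1+o(1))\,\frac\alpha\delta\,\ell(1+\delta,1,\delta)\le(1+o(1))\,\frac\alpha\delta\,(1+2\delta).$$

Now consider
$$R_\alpha=\{p_1\le\alpha^2\}\cup\{\max(p_2,p_3)\le(1-\delta)\alpha/\delta\}.$$
By Lemma S1, its size is asymptotic to $(1-\delta)(\alpha/\delta)(\delta^2+\delta)=(1-\delta^2)\alpha$, so it eventually has size at most $\alpha$. Under the alternative, it rejects whenever $N((\alpha/\delta)/U)\ge1$, where
$$N(x)=\max\{x_1,\ (1-\delta)\min(x_2/\delta,\,x_3)\}.$$
We have $N(z)\ge1-\delta^2$ and $N(z')\ge(1-\delta)(1-\delta^2)$. Therefore
$$\liminf\frac{\mathrm{Opt}_\alpha}{\mathrm{Bon}_\alpha}\ge\frac{(2-\delta)(1-\delta^2)}{1+2\delta},$$
which tends to 2 as $\delta\to0$. ∎

### S2.5 Proof of Theorem 4.4

The recalibrated family is regular with gauge $\|x\|_{1/\gamma}/(nq(\gamma))$. Lemma S1 gives its size and the formula for $\pi(\gamma)$.

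For fixed $\theta$, the function $\gamma\mapsto\log\|\theta\|_{1/\gamma}$ is continuous on $[0,\infty)$. Its second derivative at $\gamma>0$ is $\gamma^{-3}$ times the variance of $\log\theta_i$ under weights proportional to $\theta_i^{1/\gamma}$. It is therefore convex, and strictly convex if $\theta$ has two different nonzero coordinates. By Hölder's inequality, $g=\log q$ is convex, and it is strictly convex under the stated condition on $H$.

For $\gamma_1<\gamma_2$, the slope of $g$ over $[\beta\gamma_1,\beta\gamma_2]$ is at most its slope over $[\gamma_1,\gamma_2]$. Thus
$$g(\beta\gamma_2)-g(\beta\gamma_1)\le\beta\{g(\gamma_2)-g(\gamma_1)\},$$
which says that $\pi(\gamma_2)\le\pi(\gamma_1)$. The inequality is strict if $g$ is strictly convex and $\beta<1$. ∎

### S2.6 Proof of Theorem 4.5

For $w\in\Delta$, let
$$\Pi(w)=\int\Big(\sum_iw_i(b_i\theta_i)^{1/\beta}\Big)^\beta dH.$$
With $w=\omega/n$, this is the limiting power of the $\gamma=1$ test. The next lemma is a one-sided counterpart, without homogeneity, of the characterization by Chakraborty et al. (2025).

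**Lemma S4.** *Let $(R_\alpha)$ be universally valid. Every sequence of levels tending to zero has a subsequence, and a vector $w\in\Delta$, such that $\limsup\mathbb P_\psi(R_\alpha)/s_\alpha\le\Pi(w)$ along it. This holds for every MRV copula and every alternative satisfying Assumption 1.*

*Proof.* Validity when $U_1=\dots=U_n$ gives $\limsup\tau(R_\alpha)/\alpha\le1$. As in Section S2.1, a subsequence of the gauges $M_\alpha=N_{R_\alpha}/\alpha$ converges locally uniformly on $(0,\infty)^n$ to a gauge $M\le\|\cdot\|_1$.

Any positive vectors $z_1,\dots,z_k$ with sum $\mathbf 1$ define an interior copula with $\int N\,dH=\sum_jN(z_j)$. By (S2), $\sum_jM(z_j)\le1$. For $x>0$, define
$$\widehat M(x)=\sup\Big\{\sum_{j\le k}M(z_j):\ k\ge1,\ z_j>0,\ \sum_{j\le k}z_j=x\Big\}.$$
This function is finite, homogeneous and superadditive, hence concave. It satisfies $\widehat M(\mathbf 1)\le1$.

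Let $w$ be a supergradient of $\widehat M$ at $\mathbf 1$. Homogeneity gives $\sum_iw_i=\widehat M(\mathbf 1)$, and so $0\le M(x)\le\sum_iw_ix_i$ for all $x>0$. In particular $w\ge0$. Increase $w$, if necessary, so that $w\in\Delta$.

Fix $\varepsilon>0$. For $p\in R_\alpha$, put $x=\alpha/p$. The vector $x/\|x\|_1+\varepsilon\mathbf 1$ lies in a fixed compact subset of $(0,\infty)^n$. For small $\alpha$ in the subsequence, uniformly in $p$,
$$1\le M_\alpha(x)\le\|x\|_1\,M_\alpha\big(x/\|x\|_1+\varepsilon\mathbf 1\big)\le\sum_i(w_i+2\varepsilon)x_i.$$
Apply Lemma S1 to the last expression and let $\varepsilon\to0$. ∎

We now prove the theorem. Given $w\in\Delta$, let $v$ maximize $\sum_iw_i\log v_i$ on the compact convex set $\{v\ge0:\ell(v)\le1\}$. Terms with $w_i=0$ are omitted here and below. By homogeneity, $\ell(v)=1$.

Differentiating along the segment from $v$ to $y/\ell(y)$ gives the first-order condition familiar from log-optimal portfolios (Bell and Cover, 1980):
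$$\sum_iw_iy_i/v_i\le\ell(y)\qquad\text{for all }y\ge0.\tag{S7}$$

Take $y=bv^\beta$ and $Y(\theta)=\max_iy_i\theta_i$. Then
$$\sum_iw_i(b_i\theta_i)^{1/\beta}=\sum_i\frac{w_i}{v_i}(y_i\theta_i)^{1/\beta}\le Y(\theta)^{1/\beta-1}\sum_i\frac{w_i}{v_i}y_i\theta_i.$$
Raise this to the power $\beta$ and integrate. Hölder's inequality, (1) and (S7) give
$$\Pi(w)\le\ell(y)^{1-\beta}\Big(\sum_iw_iy_i/v_i\Big)^\beta\le\ell(bv^\beta).\tag{S8}$$
The right side is the limiting power of $B(\alpha v)$.

**Part (i).** Take $w=\omega/n$. For $\gamma\le1$ we have $\|wx\|_{1/\gamma}\le\sum_iw_ix_i$, so the heavy-tailed test has limiting power at most $\Pi(w)$. Now (S8) gives the domination.

Taking $y=e_i$ in (S7) shows that $v\ge w$. If $U$ is not asymptotically independent, then $\ell(w)<1=\ell(v)$, so $v_i>w_i$ for some $i$. Against a single Beta signal in coordinate $i$, the two limiting powers are $v_i^\beta>w_i^\beta$.

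**Part (ii).** Take $w$ from Lemma S4. Then (S8) gives, along the subsequence,
$$\limsup\ \{\mathbb P_\psi(R_\alpha)-\mathbb P_\psi(B(\alpha v))\}/s_\alpha\le0.\tag{S9}$$
This gives the ratio bound whenever $\ell(bv^\beta)>0$.

The ratio form in part (ii) must be restricted to that case. If $v$ vanishes on every dominating signal, both tests have limiting power zero, and we claim only (S9). Inequality (S9) holds for all alternatives satisfying Assumption 1, and no other result uses the ratio form. ∎

### S2.7 Proof of Theorem 4.6

**Part (i).** Let $\theta^\downarrow$ be the decreasing rearrangement of $\theta$, and put $a=\int\theta^\downarrow\,dH$. Then $a_1=L$ and $\sum_ia_i=n$. Define $\varepsilon\in[0,1]$ by $L\{1+(n-1)\varepsilon\}=n$.

Apply the triangle inequality, and then average the last $n-1$ coordinates of $a$. This gives
$$\int\|\theta\|_{1/\beta}\,dH\ge\|a\|_{1/\beta}\ge L\{1+(n-1)\varepsilon^{1/\beta}\}^\beta.$$
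The limiting power of the test is $n^{-\beta}$ times the left side. Dividing by $\pi^*=L^{1-\beta}$ gives at least
$$(L/n)^\beta\{1+(n-1)\varepsilon^{1/\beta}\}^\beta\ge\rho_n(\beta).$$

**Part (ii).** The expression defining $\rho_n(\beta)$ equals 1 at both endpoints and is smaller between them. Let $\varepsilon\in(0,1)$ be a minimizer, and put
$$D=1+(n-1)\varepsilon,\qquad z_k=\{\varepsilon\mathbf 1+(1-\varepsilon)e_k\}/D\quad(1\le k\le n).$$
These positive vectors sum to $\mathbf 1$, so they define an interior copula with $L=n/D$. For every $w\in\Delta$, concavity of $t\mapsto t^\beta$ gives
$$\Pi(w)=\sum_k\Big(\sum_iw_iz_{k,i}^{1/\beta}\Big)^\beta\le\frac{n^{1-\beta}\{1+(n-1)\varepsilon^{1/\beta}\}^\beta}{D}=\rho_n(\beta)L^{1-\beta}.$$
Apply Lemma S4 to a sequence of levels along which the upper limit of $\mathbb P_\psi(R_\alpha)/s_\alpha$ is attained.

**Part (iii).** Substituting $u=(n-1)\varepsilon^{1/\beta}$ gives
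$$\rho_n(\beta)^{-1/\beta}=\max_{0\le u\le n-1}\Big\{\frac1{1+u}+(n-1)^{1-\beta}\frac{u^\beta}{1+u}\Big\}.$$
The first term lies in $[0,1]$. The function $u^\beta/(1+u)$ has maximum $\beta^\beta(1-\beta)^{1-\beta}$, attained at $u=\beta/(1-\beta)$. The stated asymptotic formula follows. ∎
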